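\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\A}{\mathsf{A}}
\newcommand{\Sa}{\mathsf{S}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{The Best $\K$-Shell Input of the Vector Gaussian Channel\\ Is the Only Local Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive white Gaussian noise channel with identity channel matrix and $n\ge2$ real dimensions, under a peak constraint on the input norm, an average power constraint, or both. Choosing the radii and the probabilities of an isotropic input on at most $\K$ concentric spheres is a nonconvex problem. We prove that the mutual information has exactly one local maximizer over these inputs, for every $\K$ and every signal-to-noise ratio. We also classify the stationary inputs, and show that one inequality at the origin decides whether such an input achieves capacity. Under a peak constraint alone, the classification extends to Gallager's function with a positive parameter, and a variant of the dynamic assignment Blahut--Arimoto algorithm, with exact probability updates and a small enough step size, converges to the best $\K$-shell input from every starting point.
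\end{abstract}

\section{Introduction}
A limit on the peak amplitude makes the optimal signaling for a Gaussian channel discrete in amplitude. This is shown for the scalar channel in~\cite{Smith}, for the quadrature channel in~\cite{Shamai}, and for the vector channel in~\cite{Rassouli}. In the last case the capacity-achieving input is isotropic and lies on finitely many concentric spheres, or shells. Their radii and probabilities have to be found numerically.

In~\cite{Favano}, Favano, Ferrari, Magarini, and Barletta do this for multiple-input multiple-output (MIMO) channels by adapting the dynamic assignment Blahut--Arimoto algorithm~\cite{Farsad}. They optimize the probabilities, move the radii by gradient ascent, and insert new shells at the origin. This is a local search, and the mutual information is not jointly concave in the probabilities and the radii. The search could therefore stop at a poor configuration.

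The difficulty is greater when the transmitter can afford fewer amplitude levels than capacity requires, as always happens under an average power constraint alone. The admissible inputs then form a nonconvex set, and the dual capacity bound cannot certify that a design is the best one of its size. We show that no such certificate is needed.

\subsection*{Contribution}
Define the \emph{order} of an input on finitely many shells as the number of points in which its support meets a line through the origin. Thus a sphere counts twice and the origin once. Let $m^\star$ be the order of the capacity-achieving input, with $m^\star=\infty$ if there is no peak constraint. For the identity channel matrix, every real dimension $n\ge2$, and a peak constraint, an average power constraint, or both, we prove the following (Theorem~\ref{T:main} and Corollary~\ref{C:local}).
\begin{itemize}
\item There is exactly one stationary input of each finite order $2\le m\le m^\star$, and none of larger order. It is the unique global maximizer among the inputs of order at most $m$.
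\item A stationary input achieves capacity if and only if it satisfies one inequality at the origin.
\item The problem with at most $\K$ shells has one local maximizer, and its value is concave in the average power.
\end{itemize}
Under a peak constraint alone, we further prove that these maximizers are nondegenerate (Theorem~\ref{T:hess}), that the classification holds for Gallager's function (Theorem~\ref{T:gallager}), and that a variant of the algorithm of~\cite{Favano} with exact probability updates converges globally (Theorem~\ref{T:alg}).

The proof uses the zeros of the Karush--Kuhn--Tucker (KKT) function as coordinates for the input. The radii turn out to be increasing and nonexpansive functions of these zeros. The radial channel has no translation symmetry, so the bound comes from outside the class of isotropic inputs: we compare a radial displacement of the shells with a translation of the whole input in $\RR^n$. The comparison rests on a monotonicity property of inverse Bessel kernel matrices (Lemma~\ref{L:bessel}).

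\subsection*{Paper Organization}
Section~\ref{S:prev} reviews related results and Sec.~\ref{S:model} sets up the problem. The stationary inputs are classified in Sec.~\ref{S:stat}, and the algorithm is analyzed in Sec.~\ref{S:alg}. Section~\ref{S:concl} lists some open points. Lemma~\ref{L:bessel} is proved in the Appendix.

\subsection*{Notation}
Channel vectors are in bold, and $|\cdot|$ is the Euclidean norm. The symbols $\I$, $\h$, and $D$ stand for mutual information, differential entropy, and relative entropy, in nats. We write $I_\alpha$ for the modified Bessel function of the first kind and $\delta_x$ for a unit mass at $x$. For lists of numbers, inequalities, the minimum $\wedge$, the maximum $\vee$, and the addition of a scalar act entry by entry.

\section{Previous Works}\label{S:prev}
The authors of~\cite{DytsoShells} bound the number of optimal shells through Karlin's oscillation theorem~\cite{Karlin}. In~\cite{Favano}, the outer sphere is shown to be always occupied, and new shells are conjectured to arise at the origin. For the scalar channel, a sharp zero count in~\cite{BD} confines the changes of the support to the origin. The authors of~\cite{Fan} prove that the scalar support grows by one point at each change, and they give a test at the origin for symmetric stationary candidates. In~\cite{Ugolini}, the zero count is carried out in the squared radius and covers the quadrature channel.

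These works concern the capacity-achieving input. There each inner mass point is a maximum of the information density, and a negative definite Hessian follows at once~\cite{Fan,Ugolini}. With fewer shells, mass points can sit at local minima of the information density, and that argument fails. Inputs of limited cardinality are studied in~\cite{WuVerdu}, mainly through their gap to capacity. We know of no published uniqueness or global convergence theorem for the $\K$-shell problem.

Several of our tools have precedents. Lemmas~\ref{L:zeros} and~\ref{L:types} adapt the zero counts of~\cite{DytsoShells,BD,Ugolini,Li} and the test of~\cite[Lemma~2.1]{Fan}. In dimension one, \cite[Sec.~2]{Fan} combines a translation identity with the total positivity of the linearized optimality conditions. Whether that argument extends to two dimensions is left open in~\cite{Ugolini}. Lemma~\ref{L:bessel} is what allows us to use translations for $n\ge2$. Prescribing zeros is in the spirit of the fundamental theorem of algebra for monosplines~\cite{KS}, and the proof of Lemma~\ref{L:bessel} uses a form of the known monotonicity of nonintersecting paths, see, e.g.,~\cite{CH}. In source coding, the counterpart of our result is the uniqueness of the locally optimal scalar quantizer for a log-concave density~\cite{Trushkin,Kieffer}.

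\section{Channel Model}\label{S:model}
The channel is
\begin{equation}
\Y=\X+\W,\qquad |\X|\le\A,\qquad \Exp|\X|^2\le\Sa,
\end{equation}
where $\W$ is standard Gaussian in $\RR^n$, $n\ge2$. The complex $\mathsf N\times\mathsf N$ system of~\cite{Favano} has $n=2\mathsf N$. We assume that either $0<\Sa<\A^2\le\infty$, or $0<\A<\infty$ and $\Sa=\infty$. The second case also covers every redundant power constraint $\Sa\ge\A^2$.

A \emph{shell input} $P$ is an isotropic input whose norm takes the values $\rho_1>\dots>\rho_\K\ge0$ with positive probabilities $p_1,\dots,p_\K$. Its order is $m=2\K$ if $\rho_\K>0$, and $m=2\K-1$ otherwise. Isotropy costs nothing, because averaging over rotations preserves the law of $|\X|$ and does not decrease $\h(\Y)$. For $\A<\infty$, the capacity-achieving input is unique and is a shell input~\cite{Rassouli}, whose order we call $m^\star$. For $\A=\infty$ we put $m^\star=\infty$.

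Let $\nu=n/2-1$. For $\ell\in\{0,1\}$ define
\begin{equation}
k_\ell(x,y)=(xy)^{-\nu}e^{-(x^2+y^2)/2}I_{\nu+\ell}(xy),\qquad
T_\ell f(x)=\int_0^\infty k_\ell(x,y)f(y)\,y^{n-1}dy,
\end{equation}
with $k_\ell$ extended by continuity to $xy=0$. Then $T_0f(|\mathbf x|)=\Exp f(|\mathbf x+\W|)$, and $0<k_1<k_0$ for $x,y>0$. The Bessel recurrences and an integration by parts give
\begin{equation}\label{eq:rec}
\partial_yk_0=xk_1-yk_0,\qquad
\partial_xk_1=yk_0-\Big(x+\frac{n-1}{x}\Big)k_1,\qquad
(T_0f)'=T_1f'.
\end{equation}

The output density at radius $y$ is proportional to $u_P(y)=\sum_jp_jk_0(\rho_j,y)$. The information density is $i=c_n-T_0\log u_P$, where $c_n$ depends only on $n$, and $\I(P)=\sum_jp_j\,i(\rho_j)$. We write $s=\rho^2$ and reserve primes for derivatives in the radius. We have
\begin{equation}\label{eq:grad}
\frac{\partial\I}{\partial p_j}=i(\rho_j)-1,\qquad
\frac{\partial\I}{\partial s_j}=p_j\frac{di}{ds}(\rho_j).
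\end{equation}
When the radii are bounded, $e^{y^2/2}u_P(y)$ is bounded away from zero, and it is $O(e^{Cy})$ together with each of its derivatives in $(p_j,s_j)$. Hence $i$ is entire in $s$, and both $i$ and $\I$ are smooth in $(p_j,s_j)$, also where some $p_j$ or $s_j$ vanish.

Given $\lambda\ge0$, we call a shell input with $0<\rho_1\le\A$ \emph{$\lambda$-critical} if, for some constant $c$, the KKT function $G(\rho)=c+\lambda\rho^2-i(\rho)$ satisfies
\begin{equation}\label{eq:stat}
G(\rho_j)=0\ \ (j\ge1),\qquad G'(\rho_j)=0\ \ (j\ge2),\qquad
G'(\rho_1)\le0,\ \text{with equality if }\rho_1<\A.
\end{equation}
These are the first-order conditions, in the probabilities and the radii, for
\begin{equation}
L_\lambda(P)=\I(P)-\lambda\,\Exp|\X|^2 .
\end{equation}
An input is \emph{stationary} if it is feasible and $\lambda$-critical for some $\lambda\ge0$, with $\lambda=0$ unless $\Exp|\X|^2=\Sa$. The multiplier is unique. Indeed, \eqref{eq:stat} determines it unless $\K=1$ and $\rho_1=\A$, and in that case $\Sa=\infty$ and $\lambda=0$. Note that \eqref{eq:stat} imposes nothing away from the mass points.

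We say that a $\lambda$-critical input of order $m$ passes the \emph{origin test} if
\begin{equation}\label{eq:test}
G(0)\ge0\quad(m\text{ even}),\qquad\qquad \frac{dG}{ds}(0)\ge0\quad(m\text{ odd}).
\end{equation}

\section{The Stationary Input Distributions}\label{S:stat}

\subsection{Zeros of the KKT Function}
In this subsection and the next, we fix $0\le\lambda<1/2$, set $\kappa=1-2\lambda$, and ignore the input constraints. We absorb the constant $c$ into the total mass. A \emph{shell measure} is a sum $\mu=\sum_jw_j\delta_{\rho_j}$ with arbitrary masses $w_j>0$, and its order is defined as before. A measure of order $m$ has $m$ coordinates, namely its masses and its positive radii. Put
\begin{equation}
u_\mu=\sum_jw_jk_0(\rho_j,\cdot),\qquad v(y)=e^{-\lambda(y^2-n)},\qquad
G_\mu=T_0\log\frac{u_\mu}{v}=T_0\log u_\mu+\lambda\rho^2.
\end{equation}
The function $G$ in~\eqref{eq:stat} is $G_\mu$ for $w_j=e^{c-c_n}p_j$. \emph{Zeros are always counted on $[0,\infty)$, with their multiplicities in the variable $s$.}

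We need the following form of total positivity. Let $\Omega(s,y)=e^{(s+y^2)/2}k_0(\sqrt s,y)$, and let square brackets denote divided differences in $s$. Then
\begin{equation}\label{eq:TP}
\det\big(\Omega(\cdot,y_b)[s_1,\dots,s_a]\big)_{a,b=1}^q>0
\qquad\text{for } s_1,\dots,s_q\ge0,\quad 0<y_1<\dots<y_q.
\end{equation}
To see this, note that $\Omega$ is a power series in $sy^2$ with positive coefficients. The Cauchy--Binet formula expands the determinant into generalized Vandermonde determinants in the $y_b^2$, which are positive, multiplied by Schur polynomials in the $s_a$, which are nonnegative. The first Schur polynomial equals one.

In particular, $k_0$ is strictly totally positive. Hence a nontrivial sum $\sum_ja_jk_0(x_j,\cdot)$ over distinct ordered points is nonzero and has no more sign changes than the sequence $(a_j)$~\cite[Ch.~5]{Karlin}. Since $k_1/(xy)$ is the kernel $k_0$ of dimension $n+2$, it also satisfies~\eqref{eq:TP}.

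\begin{lem}\label{L:zeros}
Let $\mu$ be a shell measure of order $m$.
\begin{enumerate}
\item[(a)] $G_\mu$ has at most $m$ zeros, and is negative for large $\rho$.
\item[(b)] If $\tilde\mu\ne\mu$ is another shell measure, the number of zeros of $G_{\tilde\mu}-G_\mu$ is at most the number of sign changes in the masses of $\tilde\mu-\mu$. For large $\rho$, this function has the sign of the outermost of those masses.
\item[(c)] The derivative $\dot G$ of $G_\mu$ along a nonzero variation of the $m$ coordinates has at most $m-1$ zeros. It has at most $m-2$ if some positive radius has zero velocity.
\end{enumerate}
\end{lem}
\begin{proof}
Let $f\not\equiv0$ be continuous and $O(e^{Cy})$, with sign changes exactly at $y_1,\dots,y_q$. Then $T_0f$ has at most $q$ zeros. Otherwise, form the determinant~\eqref{eq:TP} from $q+1$ zeros and the points $y_1,\dots,y_q,y$. As a function of $y$, it changes sign exactly where $f$ does. Yet it is orthogonal to $f$ for the weight $e^{-y^2/2}y^{n-1}$, which is impossible. Moreover, if $f$ has a strict sign for large $y$, then $T_0f$ has that sign for large $\rho$, because $k_0(\rho,\tilde y)/k_0(\rho,y)\to\infty$ when $\tilde y>y$.

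For (a), take $f=\log(u_\mu/v)$, which tends to $-\infty$ since $\kappa>0$. The function $v$ is a positive multiple of $T_0[e^{-\lambda x^2/\kappa}]$. Replace this integral by Riemann sums. Then $u_\mu-v$ is a pointwise limit of finite sums whose coefficients are positive only at the $\rho_j$. Each sum has at most $m$ sign changes, and so do the limit and $f$.

For (b), take $f=\log(u_{\tilde\mu}/u_\mu)$, which has the sign of $u_{\tilde\mu}-u_\mu$. For (c), take $f=\dot u/u_\mu$. Here $\dot u\not\equiv0$ by~\eqref{eq:TP}, and $\dot u$ is a limit of combinations of $m$ functions $k_0(x,\cdot)$. Only $m-1$ are needed if a positive radius does not move.
\end{proof}

For a list $\zeta$, write $\Pi_\zeta=\prod_k(s-\zeta_k^2)$. By part (a), if $\zeta$ lists all the zeros of $G_\mu$, then
\begin{equation}\label{eq:factor}
G_\mu=-H\,\Pi_\zeta,\qquad H>0\text{ on }[0,\infty).
\end{equation}

\subsection{The Radii as Functions of the Zeros}
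The next lemma compares isotropic perturbations of the input ($\ell=0$) with perturbations that have the angular dependence of a translation ($\ell=1$).

\begin{lem}\label{L:bessel}
Let $\omega$ be continuous with $0<\omega(y)\le Ce^{y^2/2}$, and let
\begin{equation}
M_\ell(x,z)=\int_0^\infty k_\ell(x,y)\,\omega(y)\,k_\ell(z,y)\,y^{n-1}dy .
\end{equation}
For $m\ge2$, $0<x_1<\dots<x_m$, and $0<z_1<\dots<z_m$, the matrices $\mathbf M_\ell=(M_\ell(x_a,z_b))_{a,b}$ are strictly totally positive, and
\begin{equation}
\big|(\mathbf M_0^{-1})_{ba}\big|\le\big|(\mathbf M_1^{-1})_{ba}\big|\qquad\text{for all }a,b.
\end{equation}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{T:map}
Let $m\ge2$ and $0\le\lambda<1/2$. For every $\zeta\in[0,\infty)^m$ there is exactly one shell measure $\mu_\zeta$ of order $m$ such that $\zeta$ lists the zeros of $G_{\mu_\zeta}$. It depends smoothly on $\zeta$. Its positive radii $R_1(\zeta)>\dots>R_{\lfloor m/2\rfloor}(\zeta)$ have the following properties.
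\begin{enumerate}
\item[(a)] $\sum_k|\partial R_j/\partial\zeta_k|\le\kappa$. In particular, $R_j(\zeta+t)\le R_j(\zeta)+\kappa t$ for $t\ge0$.
\item[(b)] $R_j$ is strictly increasing in every $\zeta_k$, and $\partial R_j/\partial\zeta_k>0$ when $\zeta_k>0$.
\item[(c)] Appending a zero moves the radii outward: $R_j(\zeta,0)>R_j(\zeta)$ for $j\le\lfloor m/2\rfloor$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: uniqueness and local solvability.} The difference of two measures of order $m$ has at most $m$ mass points, hence at most $m-1$ sign changes. Uniqueness follows from Lemma~\ref{L:zeros}(b). The equations for $\mu_\zeta$ are
\begin{equation}\label{eq:system}
G_\mu[\zeta_1^2,\dots,\zeta_k^2]=0,\qquad k=1,\dots,m.
\end{equation}
Their Jacobian in $\mu$ is invertible by Lemma~\ref{L:zeros}(c). Thus the set $\mathcal D$ of lists that admit a solution is relatively open, and $\mu_\zeta$ is smooth on it.

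\emph{Step 2: the derivative bound on $\mathcal D$.} By continuity and symmetry we may assume $\zeta_1>\dots>\zeta_m>0$. Write $u$ and $G$ for the functions of $\mu_\zeta$, and take $\omega=1/u$ in Lemma~\ref{L:bessel}. Let $\mathcal V_\ell$ be the span of the $m$ functions
\[
M_\ell(\rho_j,\cdot),\quad \partial_xM_\ell(\rho_j,\cdot)\quad(\rho_j>0),
\qquad\text{and, if $m$ is odd,}\quad \partial_x^\ell M_\ell(0,\cdot).
\]
By~\eqref{eq:TP} and the Cauchy--Binet formula, the matrix of their values at $\zeta$ is invertible. So the coefficient of $\partial_xM_\ell(\rho_j,\cdot)$ in any $f\in\mathcal V_\ell$ has the form $\sum_kc^\ell_{jk}f(\zeta_k)$.

Form $\mathbf M_\ell$ with columns at the $\zeta_k$, and with rows at $\rho_j$ and $\rho_j+\epsilon$ for $\rho_j>0$, and at $\epsilon$ if $m$ is odd. Replace each row at $\rho_j+\epsilon$ by the difference quotient, and divide the row at $\epsilon$ by $\epsilon^\ell$. As $\epsilon\downarrow0$, the result tends to the invertible matrix above. Hence $c^\ell_{jk}$ is the limit of $\epsilon$ times the entry of $\mathbf M_\ell^{-1}$ indexed by $\zeta_k$ and $\rho_j+\epsilon$. Lemma~\ref{L:bessel} gives $|c^0_{jk}|\le|c^1_{jk}|$. Also, $c^1_{jk}$ alternates weakly in sign with $k$, because the inverse of a strictly totally positive matrix has checkerboard signs.

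The derivative of $G_{\mu_\zeta}$ in $\zeta_k$ belongs to $\mathcal V_0$. It equals $-G'(\zeta_k)$ at $\zeta_k$ and vanishes at the other zeros. Therefore
\begin{equation}\label{eq:c0}
w_j\,\frac{\partial R_j}{\partial\zeta_k}=-c^0_{jk}\,G'(\zeta_k).
\end{equation}
On the other hand, \eqref{eq:rec} gives $-G'=T_1[-(u'+2\lambda yu)/u]$ and
\[
-(\partial_y+2\lambda y)\,k_0(x,y)=\kappa\,\partial_xk_1(x,y)+\Big(\kappa\,\frac{n-1}{x}-2\lambda x\Big)k_1(x,y).
\]
At $x=0$ the right side becomes $\kappa n\,\partial_xk_1(0,y)$. Hence $-G'\in\mathcal V_1$, with
\begin{equation}\label{eq:c1}
\kappa w_j=-\sum_kc^1_{jk}\,G'(\zeta_k).
\end{equation}
The zeros are simple and consecutive, so $G'(\zeta_k)$ alternates in sign. All the terms in~\eqref{eq:c1} thus have the same sign, and
\[
w_j\sum_k\Big|\frac{\partial R_j}{\partial\zeta_k}\Big|\le\sum_k|c^1_{jk}|\,|G'(\zeta_k)|=\kappa w_j .
\]

\emph{Step 3: existence.} We first find one point of $\mathcal D$. Let $r_j=m+1-2j$ for $1\le j\le\lceil m/2\rceil$, and take $\rho_j=\kappa Lr_j$ and $\log w_j=\kappa L^2(1/8-\lambda r_j^2)$. This measure has order $m$. Since $\log k_0(x,y)=-(x-y)^2/2+O(\log(2+xy))$, for fixed $r\ge0$ we get
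\[
\lim_{L\to\infty}L^{-2}G_\mu(Lr)=\frac\kappa2\max_j\Big(\frac14-(r-r_j)^2\Big).
\]
The limit changes sign $m$ times on $(0,\infty)$, so $G_\mu$ has $m$ zeros for large $L$.

Now follow a segment from a point of $\mathcal D$ to an arbitrary list, and suppose that it has a first point $\zeta$ outside $\mathcal D$. Before that point, the radii are bounded by Step 2. If $w$ is the total mass, then $\log u_\mu=\log w+O(1+y^2)$ uniformly, so the first equation in~\eqref{eq:system} bounds $|\log w|$. A subsequence therefore converges to a shell measure of order at most $m$ that satisfies~\eqref{eq:system} at $\zeta$. By Lemma~\ref{L:zeros}(a) its order is exactly $m$, a contradiction. Hence $\mathcal D=[0,\infty)^m$, and (a) is proved.

\emph{Step 4: monotonicity.} Let $\mu$ and $\tilde\mu$ have the zeros $(\xi,a)$ and $(\xi,\tilde a)$, with $\tilde a>a$. By~\eqref{eq:factor},
\begin{equation}\label{eq:diff}
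G_{\tilde\mu}-G_\mu=\Pi_\xi\cdot\big[(s-a^2)H-(s-\tilde a^2)\tilde H\big].
\end{equation}
The first factor has $m-1$ zeros. By Lemma~\ref{L:zeros}(b), $\tilde\mu-\mu$ has exactly $m$ mass points, with alternating signs, and the bracket never vanishes. The bracket is positive at $s=\tilde a^2$, so the outermost mass belongs to $\tilde\mu$. Thus $\tilde\rho_1>\rho_1>\tilde\rho_2>\rho_2>\cdots$ for the positive radii.

If $\zeta_k>0$, differentiating~\eqref{eq:factor} in $\zeta_k$ gives a nonzero function with at least $m-1$ zeros. By Lemma~\ref{L:zeros}(c), every positive radius then has nonzero velocity. This proves (b).

For (c), let $\mu=\mu_\zeta$ and $\tilde\mu=\mu_{(\zeta,0)}$. They have $m+1$ mass points in total, and their KKT functions share $m$ zeros. So the points are distinct and alternate between the two measures. The innermost is the origin, which belongs to $\tilde\mu$ if $m$ is even and to $\mu$ if $m$ is odd. In both cases the outermost belongs to $\tilde\mu$.
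\end{proof}

The use of Theorem~\ref{T:map} is easiest to see for $\A=\infty$ and $\lambda>0$. The radii of a $\lambda$-critical input of order $2\K$ are then a fixed point of $\rho\mapsto R(\rho_1,\rho_1,\dots,\rho_\K,\rho_\K)$. This map contracts the maximum norm by the factor $1-2\lambda$, whatever $n$ and $\K$ are. A peak constraint leaves one zero free, and we deal with it next.

\subsection{Uniqueness and Global Optimality}
For a shell input of order $m$, let $\xi$ be the list of the first $m-1$ entries of $(\rho_1,\rho_2,\rho_2,\dots,\rho_\K,\rho_\K)$. These are the zeros forced by~\eqref{eq:stat}.

\begin{lem}\label{L:types}
Let $P$ be $\lambda$-critical. Then $\lambda<1/2$, and $\lambda=0$ implies $\rho_1=\A$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] $P$ is \emph{complete}: the zeros of $G$ are $\xi$ or $(\xi,0)$. Then $\rho_1=\A$, the origin test holds, and $P$ is the unique maximizer of $L_\lambda$ among all inputs with $|\X|\le\A$.
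\item[(ii)] $P$ is \emph{incomplete}: the zeros of $G$ are $(\xi,z)$ with $z>0$. Then $z\le\rho_1$, with equality if $\rho_1<\A$, and the origin test fails.
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:rec}, $i'(\rho)=\rho-T_1[\sum_jp_j\rho_jk_1(\rho_j,\cdot)/u_P](\rho)$. Since $0<k_1<k_0$, we obtain
\begin{equation}\label{eq:slope}
\rho-\rho_1<i'(\rho)<\rho,\qquad\rho>0.
\end{equation}
The left inequality is a version of~\cite[Thm.~2]{Favano}. With~\eqref{eq:stat}, the two inequalities give the first two claims.

By Lemma~\ref{L:zeros}(a), $G$ has at most one zero besides $\xi$. The polynomial $\Pi_\xi$ is nonpositive on $[0,\rho_1]$ and has a simple zero at $\rho_1$. In case (i), \eqref{eq:factor} gives $G\ge0$ on $[0,\rho_1]$ and $G'(\rho_1)<0$. So the test holds and $\rho_1=\A$. For any input $Q\ne P$ in the ball,
\[
L_\lambda(Q)=c-\Exp_Q\,G(|\X|)-D(Q_\Y\|P_\Y)<c=L_\lambda(P).
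\]
In case (ii), $G=-H\,(s-z^2)\,\Pi_\xi$. Thus $G'(\rho_1)$ has the sign of $z-\rho_1$, and the quantity in~\eqref{eq:test} is strictly negative.
\end{proof}

\begin{lem}\label{L:compare}
Let $P$ be an incomplete $\lambda$-critical input of order $m$. For the same $\lambda$ and $\A$, there is no other incomplete critical input of order $m$, and no complete one of order at most $m$.
\end{lem}
\begin{proof}
Let $\tilde P$ be incomplete of order $m$. Exchanging the two inputs if necessary, assume that $\tilde\rho_1\ge\rho_1$, and that $\tilde z\le z$ if $\tilde\rho_1=\rho_1$. Put
\begin{equation}\label{eq:t}
t=\max_{j:\ \tilde\rho_j>0}(\tilde\rho_j-\rho_j)\ge0.
\end{equation}
If $\tilde\rho_1>\rho_1$, then $\rho_1<\A$, so $z=\rho_1$ and $\tilde z\le\tilde\rho_1\le z+t$. Hence $(\tilde\xi,\tilde z)\le(\xi,z)+t$ in every case. By Theorem~\ref{T:map},
\[
\tilde\rho_j=R_j(\tilde\xi,\tilde z)\le R_j\big((\xi,z)+t\big)\le\rho_j+\kappa t .
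\]
The first inequality is strict for all $j$ unless the two lists coincide. Taking $j$ that attains~\eqref{eq:t}, we see that they do coincide and that $\kappa t=t$. If $\lambda>0$, this gives $t=0$. If $\lambda=0$, then $t=\tilde\rho_1-\rho_1=\A-\A=0$. The two measures have the same zeros, and so $\tilde P=P$.

Now let $\tilde P$ be complete, of order at most $m$, with shell measure $\tilde\mu$. We claim that $\tilde\rho_j\le R_j(\tilde\xi,0)$ for its positive radii. This is an equality if its zeros are $(\tilde\xi,0)$. Otherwise, let $\hat\mu=\mu_{(\tilde\xi,0)}$, which has the same order as $\tilde\mu$. Then $G_{\hat\mu}-G_{\tilde\mu}=\Pi_{\tilde\xi}\cdot[\tilde H-s\hat H]$, and the bracket is positive at $s=0$. The argument that follows~\eqref{eq:diff} proves the claim.

Define $t$ by~\eqref{eq:t}, which is nonnegative because $\tilde\rho_1=\A$. Pad $\tilde\xi$ with zeros to length $m$. Since $z>0$, Theorem~\ref{T:map} gives, for every positive $\tilde\rho_j$,
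\[
\tilde\rho_j\le R_j(\tilde\xi,0,\dots,0)<R_j\big((\xi,z)+t\big)\le\rho_j+t .
\]
This contradicts~\eqref{eq:t}.
\end{proof}

\begin{thm}\label{T:main}
Let $n\ge2$, and let $\A$ and $\Sa$ be as in Sec.~\ref{S:model}.
\begin{enumerate}
\item[(a)] For each integer $2\le m\le m^\star$ there is exactly one stationary input $P^{(m)}$ of order $m$. There are no other stationary inputs.
\item[(b)] $P^{(m)}$ is the unique maximizer of $\I$ among the feasible shell inputs of order at most $m$.
\item[(c)] $P^{(m)}$ achieves capacity if and only if it passes the origin test.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\mathcal P_m$ be the set of shell inputs of order at most $m$ with $\rho_1\le\A$. We consider two problems on $\mathcal P_m$. The first is to maximize $\I$ under the power constraint. The second is to maximize $L_\lambda$ without it, where $0\le\lambda<1/2$, and $\lambda>0$ if $\A=\infty$.

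\emph{Step 1: maximizers exist.} The set $\mathcal P_m$ is weakly closed, and a bound on the power makes it compact. The power is lower semicontinuous. Under such a bound $\I$ is upper semicontinuous, because $\h(\Y)=\Exp|\Y|-D(P_\Y\|Q_0)+\text{const}$, where $Q_0$ has density proportional to $e^{-|\mathbf y|}$. In the second problem with $\A=\infty$, the inequality $\I\le\frac n2\log(1+\Exp|\X|^2/n)$ bounds the power along a maximizing sequence.

\emph{Step 2: necessary conditions.} The input $\delta_0$ has $i=s/2$, so by~\eqref{eq:grad} it is not a local maximizer of either problem. We claim that every local maximizer $Q$ is stationary in the first problem and $\lambda$-critical in the second, and that it passes the origin test if its order is less than $m$.

Use the probabilities and the positive squared radii of $Q$ as variables. If its order is less than $m$, add one nonnegative variable. This is a probability at the origin when the order is even, and the squared radius of the central mass when it is odd. The resulting inputs stay in $\mathcal P_m$. Shrinking the positive radii, while increasing the added variable slowly, makes all active inequalities strict to first order. The Mangasarian--Fromovitz constraint qualification therefore holds. By~\eqref{eq:grad}, the KKT conditions are~\eqref{eq:stat} and, for the added variable,~\eqref{eq:test}.

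\emph{Step 3: stationary inputs are optimal.} Let $P$ be stationary, with order $m$ and multiplier $\lambda$. By Lemma~\ref{L:types}, $\lambda$ lies in the range of the second problem. We show that $P$ is its only maximizer. If $P$ is complete, this is part of Lemma~\ref{L:types}. If $P$ is incomplete, let $Q$ be any maximizer. By Lemma~\ref{L:compare}, $Q$ is not complete, so it fails the origin test. By Step 2 it has order $m$, and Lemma~\ref{L:compare} gives $Q=P$.

For every feasible $Q\in\mathcal P_m$ other than $P$, it follows that
\begin{equation}\label{eq:dual}
\I(Q)=L_\lambda(Q)+\lambda\,\Exp_Q|\X|^2<L_\lambda(P)+\lambda\,\Exp_P|\X|^2=\I(P).
\end{equation}
This proves (b) and the uniqueness in (a), and it excludes $m>m^\star$. If $P$ is complete, \eqref{eq:dual} holds for all feasible inputs $Q\neq P$, so $P$ achieves capacity.

\emph{Step 4: existence and the test.} Let $2\le m\le m^\star$, and let $Q$ solve the first problem. It is stationary. If its order were less than $m$, it would be complete. Then $\A<\infty$ and $Q$ would achieve capacity with order less than $m^\star$, which is impossible. This proves (a). The test is sufficient for capacity by Step 3. It is necessary by Step 2, applied on $\mathcal P_{m^\star+1}$.
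\end{proof}

\begin{cor}\label{C:local}
Among the feasible isotropic inputs with at most $\K$ radii, $P^{(\min\{2\K,m^\star\})}$ is the only local maximizer of $\I$ in the weak topology. For fixed $\K$ and $\A$, the maximum is a concave function of $\Sa>0$.
\end{cor}
\begin{proof}
These inputs are the feasible elements of $\mathcal P_{2\K}$. By Step 2 above, a local maximizer is stationary, and it either has order $2\K$ or passes the origin test. Theorem~\ref{T:main} identifies it. It also maximizes $L_\lambda$ on $\mathcal P_{2\K}$. So at each $\Sa$ the value function has a supporting line from above, of slope $\lambda$.
\end{proof}

In particular, time sharing between $\K$-shell inputs of different powers never improves the rate.

\subsection{Nondegeneracy of the Optimum}
\begin{thm}\label{T:hess}
Let $\Sa=\infty$. At every $P^{(m)}$, the Hessian of $\I$ in the probabilities, restricted to $\sum_jp_j=1$, and in the radii that lie in $(0,\A)$ is negative definite.
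\end{thm}
\begin{proof}
Here $\lambda=0$ and $\rho_1=\A$. Move the variables along a line with parameter $\tau$ and velocity $(\dot p,\dot\rho)\neq0$. The second derivative of $\I$ is
\[
-\int_0^\infty\frac{\dot u_P^2}{u_P}\,y^{n-1}dy-\sum_jp_jG''(\rho_j)\dot\rho_j^2 .
\]
For a complete input this is negative, since $G\ge0$ on $[0,\A]$.

For an incomplete input, the Hessian is negative semidefinite by Theorem~\ref{T:main}. Suppose that the velocity lies in its kernel. Choosing $c=i(\A)$ for each $\tau$, the equalities in~\eqref{eq:stat} hold up to $O(\tau^2)$. So do the first $m-1$ equations~\eqref{eq:system}, with the nodes $\xi(\tau)$. At $\tau=0$, the last divided difference equals $-H\,(s-z^2)$ as a function of its last node $s$. It therefore has a smooth zero $z(\tau)$. With $\zeta=(\xi,z)$, the invertibility of the Jacobian of~\eqref{eq:system} shows that the moving measure and $\mu_{\zeta(\tau)}$ have the same velocity. In particular,
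\[
\dot\rho_j=\sum_k\frac{\partial R_j}{\partial\zeta_k}\,\dot\zeta_k\qquad(\rho_j>0).
\]
Reversing the velocity if necessary, assume $\dot z\le0$. Let $t$ be the largest velocity of a positive radius, so that $t\ge\dot\rho_1=0$ and $\dot\zeta\le t$. At an index that attains $t$, Theorem~\ref{T:map}(a) and (b) force $\dot\zeta_k=t$ whenever $\zeta_k>0$. Since $\dot\zeta_1=0$, we get $\dot\zeta=0$. The measure then has zero velocity, a contradiction.
\end{proof}

\subsection{Error Exponents}
For $\theta>0$, Gallager's function~\cite{Gallager} is
\[
E_0(\theta,P)=-\log\int\Big(\int f_{\Y|\X}(\mathbf y|\mathbf x)^{1/(1+\theta)}\,dP(\mathbf x)\Big)^{1+\theta}d\mathbf y .
\]
After all lengths are divided by $\sqrt{1+\theta}$, maximizing $E_0$ amounts to minimizing $\int u_P^{1+\theta}y^{n-1}dy$. Stationarity and the origin test are then defined by~\eqref{eq:stat} and~\eqref{eq:test}, with $G=T_0[u_P^\theta]-c$.

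\begin{thm}\label{T:gallager}
Let $\Sa=\infty$ and $\theta>0$. The maximizer of $E_0(\theta,\cdot)$ over all feasible inputs is a unique shell input. With this input in place of the capacity-achieving one, Theorem~\ref{T:main} and the first assertion of Corollary~\ref{C:local} hold for $E_0(\theta,\cdot)$.
\end{thm}
\begin{proof}
The functional $e^{-E_0}$ is weakly continuous and strictly convex, so its minimizer exists, is unique, and is isotropic. Its KKT function is entire, tends to $-c<0$ at infinity, and vanishes on the support. Hence there are finitely many radii.

Take $\lambda=0$ and redefine $G_\mu=T_0[u_\mu^\theta-1]$. We check each place where the form of the objective was used.
\begin{itemize}
\item Lemma~\ref{L:zeros} holds because $u^\theta-1$, like $\log u$, has a positive derivative and vanishes at $u=1$.
\item In Step 2 of Theorem~\ref{T:map}, take $\omega=\theta u^{\theta-1}$, which satisfies the bound in Lemma~\ref{L:bessel}.
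\item In Step 3 of that theorem, a zero of $G_\mu$ again bounds the total mass above and below. For the initial point take $\rho_j=Lr_j$ and $w_j=e^L$. Then $G_\mu(Lr)$ tends to $+\infty$ at $r=r_j$ and to $-1$ at every other $r\ge0$.
\item In Lemma~\ref{L:types}, $G'(\rho_1)=\Exp[W_1\,u_P(|\rho_1\mathbf e_1+\W|)^\theta]<0$. This follows by reflecting $W_1$, since the input lies in the half-space $x_1\le\rho_1$. A complete input is the unique optimum by strict convexity.
\item In Theorem~\ref{T:main}, maximizers exist by compactness. The input $\delta_0$ is not a local maximizer, because $E_0$ vanishes there and is positive at every other shell input.
\end{itemize}
The remaining arguments are unchanged.
\end{proof}

\section{Iterative Evaluation of the Best $\K$-Shell Input}\label{S:alg}
We return to the mutual information under a peak constraint alone, which is the setting of~\cite{Favano}.

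\subsection{The Algorithm}
Fix $\K\ge2$. The state is a list of squared radii $s=(s_1,\dots,s_\K)\in[0,\A^2]^\K$ with $s_1=\A^2$. Its entries need not be ordered or distinct. Let $F(p,s)$ be the mutual information for a probability vector $p$, and let $V(s)=\max_pF(p,s)$. This concave maximization is the inner Blahut--Arimoto layer of~\cite{Favano}, and we assume that it is solved exactly. By smoothness and compactness, $\nabla_sF(p,\cdot)$ has a Lipschitz constant $\beta$ that does not depend on $p$.

Algorithm~\ref{alg} differs from the outer layer of~\cite{Favano} in the insertion rule. There, a shell is added when the origin is the global maximum of $i$. Here the number of available shells is fixed, and one of them is moved to the origin when this improves the rate.

\begin{algorithm}[ht]
\caption{Dynamic assignment with $\K$ shells and step size $\eta$}\label{alg}
\begin{algorithmic}[1]
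\For{$q=0,1,2,\dots$}
\State Choose $p^q$ that maximizes $F(\cdot,s^q)$.
\State Set $\hat s_1^q=\A^2$. For $j\ge2$, let $\hat s^q_j$ be $s^q_j+\eta\,\partial_{s_j}F(p^q,s^q)$, clipped to $[0,\A^2]$.
\State Form the $\K-1$ lists obtained from $\hat s^q$ by setting one entry $j\ge2$ to zero.
\State Let $s^{q+1}$ maximize $V$ among these lists and $\hat s^q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Global Convergence}
\begin{thm}\label{T:alg}
Let $\Sa=\infty$ and $0<\eta\le1/\beta$. From every initial list, the inputs $(p^q,s^q)$ converge weakly to the best input with at most $\K$ shells, $P^{(\min\{2\K,m^\star\})}$. If $2\K\le m^\star$, the gap to its mutual information decays geometrically. If $2\K\ge m^\star$, the gap $\max_{0\le\rho\le\A}i(\rho)-\I$ between the upper and lower capacity bounds tends to zero.
\end{thm}
\begin{proof}
The standard inequality for a projected gradient step gives
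\begin{equation}\label{eq:ascent}
V(s^{q+1})\ge F(p^q,\hat s^q)\ge V(s^q)+\frac{|\hat s^q-s^q|^2}{2\eta}.
\end{equation}
So $V(s^q)$ converges and $\hat s^q-s^q\to0$. Let $(p,s)$ be a limit point, and let $Q$ be the input it represents. By continuity, $p$ maximizes $F(\cdot,s)$, the clipped gradient step fixes $s$, and setting an entry $j\ge2$ of $s$ to zero does not increase $V$.

The first property gives $i\le\I(Q)$ at all the listed radii, with equality at the occupied ones. The function $i$ increases strictly beyond the largest occupied radius, by~\eqref{eq:slope}, or because $i=\rho^2/2$ if $Q=\delta_0$. So that radius is $\A$. By the second property and~\eqref{eq:grad}, $Q$ is stationary, and it passes the origin test if it has mass at the origin.

Suppose that $Q$ has no mass at the origin and fewer than $\K$ radii. Then some entry $j\ge2$ can be set to zero without removing an occupied radius from the list. By the third property, $Q$ is still optimal on the new list. Hence $i(0)\le\I(Q)$, which is the origin test.

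Thus $Q$ has order $2\K$ or passes the test, and Theorem~\ref{T:main} gives $Q=P^{(\min\{2\K,m^\star\})}$. This holds for every limit point, so the inputs converge. The last claim follows because $i$ depends continuously on $(p,s)$, uniformly on $[0,\A]$.

If $2\K\le m^\star$, the limit has $\K$ distinct positive radii with positive probabilities. After sorting, the parameters converge to an interior maximum, which is nondegenerate by Theorem~\ref{T:hess}. Near it, the gradient in the free variables satisfies $|\nabla F|^2\ge2\sigma(\I(P^{(2\K)})-F)$ for some $\sigma>0$. For large $q$, the components of this gradient along the probabilities vanish, and there is no clipping. By~\eqref{eq:ascent}, each iteration then multiplies the gap by at most $1-\eta\sigma$.
\end{proof}

\section{Conclusion}\label{S:concl}
For the vector Gaussian channel with identity channel matrix and $n\ge2$, the first-order conditions on the radii and the probabilities already imply global optimality among shell inputs of no larger order. Under a peak constraint, this yields a globally convergent form of dynamic assignment. We have not analyzed the original insertion rule of~\cite{Favano}, or an inexact inner layer, and our convergence rate is not explicit in $\A$ and $\K$. General channel matrices, and constellations with finitely many points on each sphere, are outside the present argument.

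\section*{Appendix}
To prove Lemma~\ref{L:bessel}, we raise the order of the Bessel function continuously from $\nu$ to $\nu+1$. The sign of the resulting derivative is given by the following lemma.

\begin{lem}\label{L:order}
Let $B$ and $C$ be continuous strictly totally positive kernels on $(0,\infty)^2$, let $m\ge2$, and fix $x_1<\dots<x_m$ and $z_1<\dots<z_m$. Assume that $\int B(x_a,r)C(r,z_b)\,r\,dr<\infty$ for all $a,b$. Let $\pi$ be the law on $0<r_1<\dots<r_m$ with density proportional to
\[
\det\big(B(x_a,r_k)\big)\,\det\big(C(r_k,z_b)\big)\prod_kr_k .
\]
Let $\pi'$ be the analogous law on $m-1$ points, obtained after deleting any one $x_a$ and any one $z_b$. Then
\begin{equation}
\Exp_\pi\sum_{k=1}^mr_k^{-2}\ \ge\ \Exp_{\pi'}\sum_{k=1}^{m-1}r_k^{-2}.
\end{equation}
\end{lem}
\begin{proof}
Write $\Delta_B(r)=\det(B(x_a,r_k))$. We allow $r_m=\infty$ by taking as the last column the unit vector of the deleted row, with the sign that makes the determinant positive. Thus $\Delta_B(r_1,\dots,r_{m-1},\infty)$ is the minor that appears in $\pi'$. Define $\Delta_C$ in the same way. We claim that both functions satisfy
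\begin{equation}\label{eq:super}
\Delta(r)\,\Delta(r')\le\Delta(r\wedge r')\,\Delta(r\vee r')
\end{equation}
for strictly increasing lists $r$ and $r'$.

Let $J$ be a set of $m-2$ points, and let $t_1<t_2<t_3<t_4$ be further points. With the columns sorted, the three-term Pl\"ucker relation reads
\[
\Delta(J,t_1,t_3)\,\Delta(J,t_2,t_4)=\Delta(J,t_1,t_4)\,\Delta(J,t_2,t_3)+\Delta(J,t_1,t_2)\,\Delta(J,t_3,t_4).
\]
The last term is positive, which proves~\eqref{eq:super} for lists that differ in two coordinates. In general, pass from $r\wedge r'$ to $r$ by raising one coordinate at a time, starting from the largest index, and do the same for $r'$. All the intermediate lists are strictly increasing, and the two paths change disjoint sets of coordinates. The maxima of one list from each path form a rectangular grid of strictly increasing lists. Multiplying the two-coordinate inequalities over the cells of this grid gives~\eqref{eq:super}.

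Let $f$ be the density of $(r_1,\dots,r_{m-1})$ under $\pi$, given a value of $r_m$, and let $g$ be the density of $\pi'$. Extend both by zero. By~\eqref{eq:super}, they satisfy $f(r)g(r')\le f(r\wedge r')g(r\vee r')$. For probability densities with this property, the Holley--Preston inequality~\cite[Thm.~2.2]{KR} states that $\int\varphi f\le\int\varphi g$ for every bounded coordinatewise nondecreasing $\varphi$. Apply it to truncations of $-\sum_{k<m}r_k^{-2}$, average over $r_m$, and add the positive term $r_m^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:bessel}]
For $\alpha\ge0$, let
\[
b^\alpha_t(x,y)=t^{-1}e^{-(x^2+y^2)/(2t)}I_\alpha(xy/t).
\]
We compose kernels with respect to $r\,dr$, and put $N_\alpha=b_1^\alpha\,\omega\,b_1^\alpha$. The bound on $\omega$ makes the integral converge, and
\[
M_\ell(x,z)=(xz)^{-\nu}N_{\nu+\ell}(x,z).
\]
Each $b_t^\alpha$ is strictly totally positive, by the power series argument used for~\eqref{eq:TP}. By the Cauchy--Binet formula, so are $N_\alpha$ and the other compositions below.

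Let $d(\alpha)=\det(N_\alpha(x_a,z_b))$, and let $d_{ab}(\alpha)$ be the minor without row $a$ and column $b$. Since $\nu\ge0$, Cramer's rule reduces the lemma to showing that $d_{ab}/d$ is nondecreasing on $\alpha\ge0$.

Let $\varrho$ be the modulus of a planar Brownian motion. Its transition density with respect to $y\,dy$ is $b_t^0$. Yor's formula~\cite{Yor} states that, for $x,y>0$,
\[
b_t^\alpha(x,y)=b_t^0(x,y)\;\Exp\Big[\exp\Big(-\frac{\alpha^2}2\int_0^t\frac{d\tau}{\varrho_\tau^2}\Big)\,\Big|\,\varrho_0=x,\ \varrho_t=y\Big].
\]
With the Markov property, it gives $b_t^\alpha b_{t'}^\alpha=b_{t+t'}^\alpha$ and, for $\alpha>0$,
\[
\partial_\alpha b_1^\alpha(x,y)=-\alpha\int_0^1\!\!\int_0^\infty b_t^\alpha(x,r)\,r^{-2}\,b_{1-t}^\alpha(r,y)\,r\,dr\,dt .
\]
It also gives $b_1^\alpha\le b_1^0$ and $|\partial_\alpha b_1^\alpha|\le b_1^0/\alpha$. Hence $N_\alpha$ is continuous at $\alpha=0$, and for $\alpha>0$ we may differentiate under the integral:
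\begin{equation}\label{eq:duhamel}
\partial_\alpha N_\alpha(x,z)=-\alpha\int_0^2\!\!\int_0^\infty B_t(x,r)\,r^{-2}\,C_t(r,z)\,r\,dr\,dt,
\end{equation}
where
\[
(B_t,C_t)=\begin{cases}
(b_t^\alpha,\ b_{1-t}^\alpha\,\omega\,b_1^\alpha),&0<t<1,\\
(b_1^\alpha\,\omega\,b_{t-1}^\alpha,\ b_{2-t}^\alpha),&1<t<2.
\end{cases}
\]
In both cases $B_tC_t=N_\alpha$.

Let $\pi_t$ and $\pi_t'$ be the laws of Lemma~\ref{L:order} for $B_t$ and $C_t$. The inner integral in~\eqref{eq:duhamel} is finite for almost every $t$. For such $t$, expand the determinant of the kernel $B_t\,(1+\epsilon r^{-2})\,C_t$ at the points $(x_a,z_b)$ by the Cauchy--Binet formula. The coefficient of $\epsilon$ is $d(\alpha)\,\Exp_{\pi_t}\sum_kr_k^{-2}$. The derivative of a determinant is linear in the derivatives of its entries, so~\eqref{eq:duhamel} yields
\[
\partial_\alpha\log d=-\alpha\int_0^2\Exp_{\pi_t}\sum_{k=1}^mr_k^{-2}\,dt .
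\]
The same formula holds for $d_{ab}$, with $\pi_t'$ in place of $\pi_t$. By Lemma~\ref{L:order},
\[
\partial_\alpha\log\frac{d_{ab}}{d}
=\alpha\int_0^2\Big(\Exp_{\pi_t}\sum_{k=1}^mr_k^{-2}-\Exp_{\pi'_t}\sum_{k=1}^{m-1}r_k^{-2}\Big)dt\ \ge\ 0 .\qedhere
\]
\end{proof}

\end{document}
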